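\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.9cm}
\newcommand\R{\mathbb{R}}
\newcommand\gf{\varphi}
\newcommand\env{\varphi^p_\gamma}
\newcommand\prox{\operatorname{prox}^p_{\gamma\varphi}}
\newcommand\dist{\operatorname{dist}}
\newcommand\dom{\operatorname{dom}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\mb{\mathbf{B}}
\newcommand\bx{\overline{x}}
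\newcommand\hx{\widehat{x}}

\title{Boosted HiPPA beyond the KL property: exact linear rate under high-order growth and convergence to local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabgani and Ahookhosh showed that the boosted inexact high-order proximal-point algorithm (Boosted HiPPA), with regularization $\frac1{p\gamma}\|\cdot\|^p$, converges linearly to a proximal fixed point if the cost has the Kurdyka-{\L}ojasiewicz (KL) property with exponent $\theta$ and $p=\frac1{1-\theta}$. We prove that linear convergence does not need the KL property. It suffices that, at one cluster point, the modulus of $p$th-order growth away from the sublevel set exceeds $\frac1{p\gamma}$. A fixed relative error in the subproblems is allowed. We determine the exact worst-case rate and show that below this threshold the iterates may diverge. The gain can be exponential: for a quartic polynomial in $n$ variables, the required order drops from $p\ge2^n$ to $p>4$. For KL functions and every $p>\frac1{1-\theta}$, the rate does not depend on the cost and the limit is always a local minimizer. For $p>2$, both conclusions hold for any lower semicontinuous cost bounded from below, after any linear perturbation outside a set of Hausdorff dimension at most $n-1+\frac1{p-1}$. This dimension is optimal.
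\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \gf(x)
\end{equation}
under the following assumption, which is in force throughout.

\begin{assumption}[Basic assumptions]\label{ass:basic}
The function $\gf:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc), and minorized by an affine function.
\end{assumption}

Neither convexity nor continuity is assumed. In this generality, rates for proximal-point methods are usually derived from the KL inequality. For the classical method, this gives a linear rate only when the KL exponent $\theta$ is at most $\frac12$ \cite{AB}.

Kabgani and Ahookhosh \cite{KA} removed this restriction with their two-level framework ItsOPT. Its lower level approximately minimizes $\gf+\frac1{p\gamma}\|x^k-\cdot\|^p$. Its upper level, in the instance called Boosted HiPPA, performs a nonmonotone line search on the resulting envelope. Their main conclusion \cite[Corollary~4.12]{KA} is as follows. Let the iterates be bounded, let $\gf$ have the KL property with exponent $\theta\in(0,1)$ at every cluster point, and set $p=\frac1{1-\theta}$. Let the search directions be bounded by a multiple of the residual, and let two kinds of lower-level error, in value and in distance to the exact proximal set, decay summably relative to the residual. Then the iterates converge R-linearly to a proximal fixed point.

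Three limitations motivate our study. The order is tied to the KL exponent, which can be very close to one or may not exist. The rate depends on the unknown KL constant. Finally, the limit need not be a local minimizer.

\subsection{Contribution and related works}
We leave the algorithm unchanged and obtain three groups of results.

\begin{description}[wide,labelindent=0pt]
\item[(i) Exact linear rate without the KL property.]
We replace the KL inequality by a growth condition on function values at a single cluster point. We drop the distance error condition and allow a fixed relative error in value. Theorem~\ref{th:main} gives linear convergence with an explicit rate. By Theorem~\ref{th:sharp}, this rate is attained for every choice of its parameters, and neither the growth threshold nor the bound on the relative error can be relaxed. Example~\ref{ex:quartic} shows that the required order can be exponentially smaller than $\frac1{1-\theta}$.

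Later analyses of high-order proximal-point methods assume the KL property \cite{DEAL}, uniform quasiconvexity \cite{AIKL}, or strong quasar-convexity \cite{Quasar,KLA}; the last paper also measures inexactness by a gap in value. The superlinear rates for monotone schemes in \cite{QP} rest on the KL property as well. Growth conditions have been used for proximal-point methods with convex \cite{PI} and weakly convex \cite{LDZ} costs. Closest to our setting, they were used for the exact method at strict minimizers of nonconvex costs in \cite{DL}. Here the method is inexact and boosted, and the cluster point need not be isolated or a minimizer.

\item[(ii) Convergence to local minimizers.]
Under the KL hypothesis of \cite{KA}, Theorem~\ref{th:KL} gives linear convergence for all $p\ge\frac1{1-\theta}$ with our weaker accuracy requirement, so it contains \cite[Corollary~4.12]{KA}. For $p>\frac1{1-\theta}$, the rate depends only on the parameters of the algorithm, and the limit is a local minimizer whatever the starting point. The latter conclusion fails for $p=\frac1{1-\theta}$. In comparison, the avoidance theorem for proximal methods in \cite{DD} concerns almost every starting point and active strict saddles of weakly convex functions. For coercive costs, we also show that only $O(\log\frac1\epsilon)$ iterates are farther than $\epsilon$ from the local minimizers, uniformly over all runs from a bounded set (Theorem~\ref{th:compl}). The bound for the residual in \cite[Remark~4.4]{KA}, which needs no regularity, is $O(\epsilon^{-p})$. The logarithmic bound in \cite{DEAL} uses a global KL inequality, which excludes nonglobal critical points.

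\item[(iii) Arbitrary lsc costs.]
For $p>2$, we prove a theorem of Sard type that needs no regularity of $\gf$. It shows that the conclusions in (ii) hold for $\gf-\langle v,\cdot\rangle$ whenever $v$ avoids a set of Hausdorff dimension at most $n-1+\frac1{p-1}$ (Corollary~\ref{cor:tilt}). This number cannot be lowered (Theorem~\ref{th:dim}). For integer $p$ and $\gf\in C^p$, the same number arises from Federer's version of Sard's theorem \cite[3.4.3]{Federer} applied to $\nabla\gf$. Generic growth of semialgebraic functions was established in \cite{DIL}.
\end{description}

As in \cite{KA}, all rates count upper-level iterations.

\subsection{Paper organization}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:growth} studies the growth modulus. Section~\ref{sec:alg} contains the convergence analysis, Section~\ref{sec:sharp} establishes its sharpness, and Section~\ref{sec:concl} concludes.

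\section{Preliminaries and notation}\label{sec:pre}

We write $\mb(a;s)$ and $\overline\mb(a;s)$ for the open and closed Euclidean balls, and $\partial\gf$ for the limiting subdifferential. We set $\dist(x,\emptyset)=+\infty$. Throughout, $p>1$, $\gamma>0$, and
\[
c:=\frac1{p\gamma}.
\]

\begin{definition}[High-order proximal operator and Moreau envelope \cite{KA}]
We set
\[
\prox(x):=\operatorname*{argmin}_{y}\big(\gf(y)+c\|x-y\|^p\big),\qquad
\env(x):=\inf_y\big(\gf(y)+c\|x-y\|^p\big).
\]
A point $a$ with $a\in\prox(a)$ is a \emph{proximal fixed point}.
\end{definition}

An affine minorant makes $\gf$ high-order prox-bounded with threshold $+\infty$ in the sense of \cite{KA}. Hence the next fact applies to all $p$ and $\gamma$.

\begin{fact}[{\cite[Fact~3.2 and Theorem~3.4]{KA}}]\label{fact:env}
The set $\prox(x)$ is nonempty and compact for every $x$. The function $\env$ is finite and continuous, and $\env\le\gf$.
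\end{fact}

Thus the proximal fixed points form the closed set $\{a:\gf(a)\le\env(a)\}$.

\begin{fact}[{\cite[Theorem~10.1 and Exercise~10.10]{RW}}]\label{fact:fermat}
If $\psi:\R^n\to\R$ is convex and $z\in\dom\gf$ is a local minimizer of $\gf+\psi$, then $0\in\partial\gf(z)+\partial\psi(z)$.
\end{fact}

We use the two-sided form of the KL property, exactly as in \cite[Definition~2.2]{KA}.

\begin{definition}[KL exponent]
The function $\gf$ has the \emph{KL property with exponent} $\theta\in(0,1)$ at $a\in\dom\gf$ if there are $b,s,\eta>0$ such that
\begin{equation}\label{eq:KL}
\dist(0,\partial\gf(z))\ge b\,|\gf(z)-\gf(a)|^\theta
\quad\text{if }z\in\mb(a;s)\text{ and }0<|\gf(z)-\gf(a)|<\eta .
\end{equation}
\end{definition}

We need three properties of the Hausdorff dimension $\dim_H$ \cite{Falconer}. The dimension of a countable union is the supremum of the dimensions. An $\alpha$-H\"older map multiplies dimension by at most $1/\alpha$. Finally, $\dim_H(A\times\R^m)=\dim_HA+m$ for nonempty compact $A$.

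\section{High-order growth modulus}\label{sec:growth}

The following quantity takes over the role of the KL exponent. It is the best constant in a local H\"olderian error bound for a sublevel set.

\begin{definition}[Growth modulus]
For $a\in\dom\gf$, let $S_a:=\{x:\gf(x)\le\gf(a)\}$ and
\[
\mu_p(a):=\liminf_{x\to a,\ x\notin S_a}\ \frac{\gf(x)-\gf(a)}{\dist(x,S_a)^p}\in[0,+\infty],
\]
with $\mu_p(a):=+\infty$ if $a$ is an interior point of $S_a$.
\end{definition}

Since $\dist(x,S_a)\le\|x-a\|$, we have
\begin{equation}\label{eq:up}
\mu_q(a)>0\ \text{ and }\ p>q\quad\Longrightarrow\quad\mu_p(a)=+\infty .
\end{equation}

\subsection{Growth versus the KL property}

Assertion (a) below and the penalization argument behind it are known; see \cite{AC,BDLM}. We include the proof because it also yields Assertion (b).

\begin{theorem}[Fixed points of KL functions]\label{th:KLgrowth}
Let $\gf$ have the KL property with exponent $\theta$ at $a$, and let $p>q:=\frac1{1-\theta}$. Then:
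\begin{enumerate}
\item $\mu_q(a)>0$, and hence $\mu_p(a)=+\infty$;
\item if $a$ is a proximal fixed point, then it is a local minimizer of $\gf$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi(u):=\sgn(u)|u|^q$, $g:=\chi^{-1}(\gf-\gf(a))$, and $\beta:=\frac b{2q}$. The function $g$ is lsc. We first claim:
\begin{quote}
$(*)$ For any $x$, no point $z\in\mb(a;s)$ with $0<|g(z)|^q<\eta$ is a local minimizer of $g+\beta\|\cdot-x\|$.
\end{quote}
Otherwise, $g(w)\ge g(z)-\beta\|w-z\|$ for $w$ near $z$. The function $\chi$ is increasing and differentiable, and $\beta\chi'(g(z))=\frac b2|\gf(z)-\gf(a)|^\theta>0$. Hence $z$ is a local minimizer of $\gf+L\|\cdot-z\|$ with $L:=\frac{3b}4|\gf(z)-\gf(a)|^\theta$. Fact~\ref{fact:fermat} gives $\dist(0,\partial\gf(z))\le L$, which contradicts \eqref{eq:KL}.

(a) Take $x\notin S_a$ with $2\|x-a\|<s$ and $(\beta\|x-a\|)^q<\eta$. Let $z$ minimize the coercive lsc function $\max\{g,0\}+\beta\|\cdot-x\|$. Comparison with the point $a$ gives $\|z-x\|\le\|a-x\|$ and $g(z)\le\beta\|a-x\|$. If $g(z)>0$, then $g>0$ near $z$, and $(*)$ is violated. Thus $z\in S_a$. Comparison with the point $x$ now gives $\beta\dist(x,S_a)\le g(x)$. Hence $\mu_q(a)\ge\beta^q$, and \eqref{eq:up} applies.

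(b) The fixed-point property gives $g(z)\ge-(c\|z-a\|^p)^{1/q}$ for all $z$. Since $p>q$, there is $t\in(0,s)$ with $ct^p<\eta$ and $(ct^p)^{1/q}\le\beta t/2$. Suppose that $\gf(x)<\gf(a)$ for some $x\in\mb(a;t/2)$. Let $z$ minimize $g+\beta\|\cdot-x\|$ over $\overline\mb(a;t)$. Then $g(z)+\beta\|z-x\|\le g(x)<0$. It follows that $0<|g(z)|^q\le ct^p<\eta$ and $\|z-x\|<t/2$. So $z$ lies in the interior of $\overline\mb(a;t)$, which contradicts $(*)$.
\end{proof}

Growth of order $q$ does not imply the KL exponent $1-\frac1q$; see, e.g., \cite[Example~A.1]{JO}. The next example shows that the gap can be exponential for quartic polynomials. It uses a chain of squares of the kind found in \cite{Kollar}.

\begin{example}[An exponential gap]\label{ex:quartic}
Let $n=N+1\ge3$ and $x=(y,u_1,\dots,u_N)$. Define
\[
\gf(x):=h(y,u_1)+\sum_{i=1}^{N-1}w_i^2,\qquad
h(y,u):=3y^4-8y^3u+6y^2u^2,\qquad w_i:=u_i-u_{i+1}^2 .
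\]
We show that, for $p>4$, every proximal fixed point is a global minimizer with $\mu_p=+\infty$, whereas every KL exponent at the origin satisfies $\frac1{1-\theta}\ge2^n$.

Since $h(y,u)=6y^2(u-\frac23y)^2+\frac13y^4$, the set of minimizers is $Z=\{y=0,\ w=0\}$. The map $x\mapsto(y,w,u_N)$ has a polynomial inverse. On bounded sets, we therefore have $\dist(x,Z)^4\le C\|(y,w)\|^4\le C'\gf(x)$. By \eqref{eq:up}, $\mu_p=+\infty$ on $Z$ for $p>4$. Moreover,
\begin{equation}\label{eq:euler}
y\,\partial_y\gf+\sum_{i=1}^N2^{1-i}u_i\,\partial_{u_i}\gf=4h(y,u_1)+\sum_{i=1}^{N-1}2^{2-i}w_i^2 .
\end{equation}
Hence all critical points, and in particular all proximal fixed points, lie in $Z$.

Next, set $u_N=t>0$ and $y=u_1$, and impose
\[
w_1=-2u_1^3,\qquad w_{i+1}=2u_{i+1}w_i\quad(1\le i\le N-2).
\]
The Jacobian of this system in $(u_1,\dots,u_{N-1})$ at the origin is the identity. So it has a solution that tends to $0$ as $t\downarrow0$. Along this curve, $\|w\|=O(|u_1|^3)$ and $u_1=t^{2^{N-1}}+O(\|w\|)$. Thus $u_1\sim t^{2^{N-1}}$ and $\gf\sim u_1^4\sim t^{2^n}$. Since $\partial_yh=12y(y-u)^2$ and $\partial_uh(u,u)=4u^3$, all partial derivatives of $\gf$ except $\partial_{u_N}\gf$ vanish on the curve. Then \eqref{eq:euler} gives $2^{1-N}t\|\nabla\gf\|\le4\gf$. Consequently, $\|\nabla\gf\|=O(\gf^{1-2^{-n}})$, which forces $\theta\ge1-2^{-n}$.
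\end{example}

\subsection{Growth of arbitrary functions under linear perturbations}

In this subsection, $p>2$. We set $f_v:=\gf-\langle v,\cdot\rangle$ and $s_p:=n-1+\frac1{p-1}$. Define
\[
N_p(\gf):=\Big\{v\in\R^n:\ \liminf_{y\to x,\ y\ne x}\frac{f_v(y)-f_v(x)}{\|y-x\|^p}\ \text{ is finite for some }x\in\dom\gf\Big\}.
\]
We estimate this set one scale at a time. The first step of the next proof uses Minty's parametrization of monotone relations \cite{Minty}.

\begin{lemma}[Covering of degenerate slopes]\label{lem:cover}
Let $M,R\ge1$ and $X\subseteq\dom\gf\cap\overline\mb(0;R)$. For $t\in(0,1]$, let $A_t$ be the set of $v\in\overline\mb(0;R)$ for which there are $x,y\in X$ with $t\le\|x-y\|\le2t$ and
\begin{align}
f_v(z)&\ge f_v(x)-M\|z-x\|^p\qquad\forall z\in X,\label{eq:low}\\
f_v(y)&\le f_v(x)+M\|y-x\|^p.\label{eq:upp}
\end{align}
Then $A_t$ is covered by at most $Ct^{-(p-1)s_p}$ sets of diameter at most $Ct^{p-1}$, where $C$ depends only on $n,p,M,R$.
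\end{lemma}

\begin{proof}
All implied constants depend only on $n,p,M,R$. For two triples $(v,x,y)$ and $(v',x',y')$ as in the statement, write $w:=v-v'$ and $h:=x-x'$.

\emph{Step 1.} Add \eqref{eq:low} for $(v,x)$ at $z=x'$ to \eqref{eq:low} for $(v',x')$ at $z=x$. This gives
\[
\langle w,h\rangle\ge-2M\|h\|^p\ge-L\|h\|^2,\qquad L:=2M(2R)^{p-2}\ge1 .
\]
The vectors $v+2Lx$ lie in a fixed ball. So we can split the triples into $O(t^{-n})$ groups, within each of which $\|w+2Lh\|\le t$. In a group, $t\|h\|\ge\langle w+2Lh,h\rangle\ge L\|h\|^2$. Therefore
\begin{equation}\label{eq:group}
\|h\|\le t/L\le t,\qquad\|w\|\le3t .
\end{equation}
All points $x$ and $y$ of a group lie in a ball of radius $3t$. We split each group into $O(1)$ classes, within each of which $\|x-x'\|\le t/8$ and $\|y-y'\|\le t/8$.

\emph{Step 2.} For two triples of one class, $\|y'-x\|\le3t$. By \eqref{eq:low} and \eqref{eq:upp},
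\[
f_v(y')\ge f_v(x)-M(3t)^p,\qquad
f_{v'}(x)\ge f_{v'}(x')-Mt^p\ge f_{v'}(y')-M(2t)^p-Mt^p .
\]
Adding these inequalities cancels the values of $\gf$. With $C_1:=M(3^p+2^p+1)$, we obtain the first inequality below, and the second follows by symmetry:
\[
\langle w,y'-x\rangle\le C_1t^p,\qquad-\langle w,y-x'\rangle\le C_1t^p .
\]
Fix a triple $(v_0,x_0,y_0)$ of the class and set $u:=y_0-x_0$. Both $y'-x$ and $y-x'$ are within $t/4$ of $u$. Hence $|\langle w,u\rangle|\le C_1t^p+\frac t4\|w\|$. Let $P$ be the orthogonal projection onto $u^\perp$. Since $\|u\|\ge t$, we get $\|w\|\le\|Pw\|+C_1t^{p-1}+\frac14\|w\|$, that is,
\begin{equation}\label{eq:cone}
\|w\|\le\tfrac43\big(\|Pw\|+C_1t^{p-1}\big).
\end{equation}

\emph{Step 3.} By \eqref{eq:group}, the vectors $Pv$ of a class form a set of diameter at most $3t$ in the $(n-1)$-dimensional space $u^\perp$. Cover it by $O(t^{-(p-2)(n-1)})$ sets of diameter at most $t^{p-1}$. By \eqref{eq:cone}, the slopes $v$ of the class that project into one such set form a set of diameter $O(t^{p-1})$. In total we have $O(t^{-n-(p-2)(n-1)})$ sets, and $n+(p-2)(n-1)=(p-1)s_p$.
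\end{proof}

\begin{theorem}[High-order Sard theorem]\label{th:sard}
Let $p>2$. Then:
\begin{enumerate}
\item $\dim_HN_p(\gf)\le n-1+\frac1{p-1}$; in particular, $N_p(\gf)$ has Lebesgue measure zero;
\item if $v\notin N_p(\gf)$, then for every $\gamma>0$ each proximal fixed point of $f_v$ is a strict local minimizer of $f_v$, and the growth modulus $\mu_p$ of $f_v$ is $+\infty$ there.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $v\in N_p(\gf)$, and let $x$ be a point where the lower limit is finite. There are an open ball $B\ni x$ with rational center and radius, and positive integers $M,R$, with the following properties. The ball $\overline\mb(0;R)$ contains $B$ and $v$; inequality \eqref{eq:low} holds for $X:=B\cap\dom\gf$; and \eqref{eq:upp} holds for points $y\ne x$ arbitrarily close to $x$. Hence $v\in A_{2^{-j}}$ for infinitely many $j$.

There are countably many choices of $(B,M,R)$, so we fix one. Let $s>s_p$. By Lemma~\ref{lem:cover}, the set $\bigcup_{j\ge J}A_{2^{-j}}$ has a cover whose diameters, raised to the power $s$, sum to at most
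\[
C^{1+s}\sum_{j\ge J}2^{-j(p-1)(s-s_p)} .
\]
This tends to $0$ as $J\to\infty$. So $\limsup_jA_{2^{-j}}$ has $s$-dimensional Hausdorff measure zero.

(b) At a proximal fixed point $a$ of $f_v$, the lower limit in the definition of $N_p(\gf)$ is at least $-c$. It is not finite, so it equals $+\infty$. Both claims follow, because the distance from $x$ to $\{f_v\le f_v(a)\}$ is at most $\|x-a\|$.
\end{proof}

\begin{remark}
The KL property is not generic in this sense. Let $\gf$ be the indicator function of the Cantor set and $v\ne0$. The local minimizers of $f_v$ are dense in that set and have distinct values. Hence $f_v$ violates the KL inequality at every point of its domain, for any desingularizing function.
\end{remark}

\section{Boosted HiPPA under high-order growth}\label{sec:alg}

A \emph{prox approximation at $x$ with accuracy $\varepsilon\ge0$} is a point $y$ such that
$\gf(y)+c\|x-y\|^p\le\env(x)+\varepsilon$. We recall the method \cite[Algorithm~4.1]{KA}.

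\begin{algo}[Boosted HiPPA]\label{alg}
Fix $x^0\in\R^n$, $\sigma\in(0,c)$, and $\vartheta\in(0,1)$. Let $\bx^k$ denote the prox approximation computed at $x^k$, with accuracy $\varepsilon_k$, and set
\[
r_k:=\|x^k-\bx^k\|,\qquad E_k:=\gf(\bx^k)+cr_k^p .
\]
At iteration $k$, choose a direction $d^k$. For $\alpha_k=1,\vartheta,\vartheta^2,\dots$, form
$x^{k+1}=(1-\alpha_k)\bx^k+\alpha_k(x^k+d^k)$, compute $\bx^{k+1}$, and accept the first trial with
\begin{equation}\label{eq:ls}
E_{k+1}\le E_k-\sigma r_k^p+\varepsilon_k+\varepsilon_{k+1}.
\end{equation}
\end{algo}

\begin{assumption}[Accuracy and directions]\label{ass:run}
There are $\kappa\in[0,\sigma/2)$ and $D\ge0$ such that, for all $k$:
\begin{enumerate}
\item $\varepsilon_k\le\kappa r_k^p$;
\item $\|d^k\|\le Dr_k$.
\end{enumerate}
\end{assumption}

A \emph{run} is a sequence generated by Algorithm~\ref{alg} under Assumption~\ref{ass:run}. We set
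\[
\tau:=\frac{\sigma-2\kappa}{c}\in(0,1).
\]

\begin{remark}\label{rem:ass}
\begin{enumerate}
\item Assumption~4.9 of \cite{KA} gives $\varepsilon_k\le\beta_k^pr_k^p$ with $\sum_k\beta_k<\infty$. It therefore implies Assumption~\ref{ass:run}(a), for any $\kappa\in(0,\sigma/2)$, after finitely many iterations. Condition (b) is also imposed in \cite{KA}. We assume nothing about $\dist(\bx^k,\prox(x^k))$.
\item The line search terminates, by the argument of \cite[Theorem~4.2]{KA}. Every trial satisfies $E_{k+1}-\varepsilon_{k+1}\le\env(x^{k+1})$. If $r_k>0$, then $\env(\bx^k)\le\gf(\bx^k)<E_k-\sigma r_k^p$, and the continuity of $\env$ gives \eqref{eq:ls} for small $\alpha_k$. If $r_k=0$, the first trial is $x^k$ and it is accepted.
\item \emph{Exact HiPPA}, $x^{k+1}\in\prox(x^k)$, is a run for every $\sigma\in(0,c)$: take $\varepsilon_k=0$ and $d^k=\bx^k-x^k$.
\end{enumerate}
\end{remark}

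Our Lyapunov function is
\[
V(x,y):=\gf(y)+(c-\kappa)\|x-y\|^p .
\]
We call a pair $(x,y)$ \emph{admissible} if $V(x,y)\le\env(x)$, and we write $V_k:=V(x^k,\bx^k)$.

\begin{lemma}[Descent and subsequential convergence]\label{lem:desc}
Let Assumption~\ref{ass:run}(a) hold.
\begin{enumerate}
\item Each pair $(x^k,\bx^k)$ is admissible, and $V_{k+1}\le V_k-\tau c\,r_k^p$.
\item If admissible pairs $(x_j,y_j)$ tend to $(a,a)$, then $a$ is a proximal fixed point and $V(x_j,y_j)\to\gf(a)$.
\item If $\hx$ is a cluster point of $\{x^k\}$, then $\hx$ is a proximal fixed point and $V_k\downarrow\gf(\hx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $V_k=E_k-\kappa r_k^p\le E_k-\varepsilon_k\le\env(x^k)$. By \eqref{eq:ls},
\[
V_{k+1}\le E_{k+1}-\varepsilon_{k+1}\le E_k-(\sigma-\kappa)r_k^p=V_k-(\sigma-2\kappa)r_k^p .
\]

(b) Lower semicontinuity and Fact~\ref{fact:env} give
\[
\gf(a)\le\liminf_jV(x_j,y_j)\le\limsup_jV(x_j,y_j)\le\env(a)\le\gf(a).
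\]

(c) Let $\ell$ be an affine minorant of $\gf$. Since $p>1$ and $c>\kappa$, there is a constant $C$ with
$V_k\ge\ell(x^k)-\|\nabla\ell\|r_k+(c-\kappa)r_k^p\ge\ell(x^k)-C$. The nonincreasing sequence $\{V_k\}$ is thus bounded from below along a subsequence, so it converges. By (a), $r_k\to0$. Now apply (b) along a subsequence that tends to $\hx$.
\end{proof}

\subsection{Global and linear convergence}

We say that a run \emph{converges to $\hx$ with rate $\rho<1$} if
\[
\limsup_{k\to\infty}\ \max\Big\{\|x^k-\hx\|,\ \|\bx^k-\hx\|,\ |\gf(\bx^k)-\gf(\hx)|^{1/p}\Big\}^{1/k}\le\rho .
\]
The next lemma follows the error-bound scheme of \cite{LT}, combined with a trapping argument as in \cite{ABS}.

\begin{lemma}[A criterion for linear convergence]\label{lem:crit}
Let $\hx$ be a cluster point of a run. Suppose that there are $\Lambda\ge1$ and a ball $U=\mb(\hx;s)$ such that
\begin{equation}\label{eq:gap}
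V(x,y)-\gf(\hx)\le\Lambda c\,\|x-y\|^p\qquad\text{for all admissible }(x,y)\in U\times U .
\end{equation}
Then the run converges to $\hx$ with rate $\rho:=(1-\tau/\Lambda)^{1/p}$.
\end{lemma}

\begin{proof}
Set $b_k:=\big((V_k-\gf(\hx))/(\tau c)\big)^{1/p}$. By Lemma~\ref{lem:desc}, $b_k\downarrow0$ and $b_{k+1}^p\le b_k^p-r_k^p$. Hence $r_k\le b_k$ and $\|x^{k+1}-x^k\|\le(1+D)b_k$. If $x^k,\bx^k\in U$, then \eqref{eq:gap} reads $\tau b_k^p\le\Lambda r_k^p$, so $b_{k+1}\le\rho b_k$. Define
\[
H_k:=\|x^k-\hx\|+\frac{1+D}{1-\rho}\,b_k .
\]
If $H_k<s$, then $x^k,\bx^k\in U$, and the preceding estimates give $H_{k+1}\le H_k$. Since $\liminf_kH_k=0$, it follows that $H_k\to0$ and that $b_{k+1}\le\rho b_k$ for all large $k$. Thus $b_k=O(\rho^k)$ and $\|x^k-\hx\|\le(1+D)\sum_{j\ge k}b_j=O(\rho^k)$. Finally, $\|\bx^k-x^k\|\le b_k$ and $|\gf(\bx^k)-\gf(\hx)|\le2c\,b_k^p$.
\end{proof}

For $\mu\in(c,+\infty)$, define
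\begin{equation}\label{eq:rate}
\lambda(\mu):=\min\big\{t\in[0,1]:\ \mu(1-t)^p+(c-\kappa)t^p\le c\big\},\qquad
\rho(\mu):=\big(1-\tau\lambda(\mu)^p\big)^{1/p}.
\end{equation}
Set $\lambda(+\infty):=1$ and $\rho(+\infty):=(1-\tau)^{1/p}$.

The left side of the inequality in \eqref{eq:rate} exceeds $c$ at $t=0$. At $t=1$, it is at most $c$ and has a positive derivative. So, for finite $\mu$, we have $0<\lambda(\mu)<1$, and equality holds at $t=\lambda(\mu)$. The function $\lambda$ is nondecreasing, and $\lambda(m)\uparrow\lambda(\mu)$ as $m\uparrow\mu$. For finite $\mu$, this follows by passing to the limit in the inequality. For $\mu=+\infty$, it follows from $\lambda(m)\ge1-(c/m)^{1/p}$.

The key estimate compares a prox approximation with the nearest point of the sublevel set. This uses the near-global optimality in the definition of a prox approximation, and no subgradient is involved.

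\begin{lemma}[Residual error bound]\label{lem:eb}
Let $c<m<\mu_p(a)$. There is a ball $U$ centered at $a$ such that every admissible pair with $y\in U$ satisfies
\[
\lambda(m)\dist(x,S_a)\le\|x-y\|,\qquad V(x,y)-\gf(a)\le\lambda(m)^{-p}c\,\|x-y\|^p .
\]
\end{lemma}

\begin{proof}
Choose $U$ so that $\gf(y)-\gf(a)\ge m\dist(y,S_a)^p$ for $y\in U\setminus S_a$. Let $\Delta:=\dist(x,S_a)$ and $r:=\|x-y\|$. Testing the envelope with a nearest point of the closed set $S_a$ gives
\begin{equation}\label{eq:test}
V(x,y)\le\env(x)\le\gf(a)+c\Delta^p .
\end{equation}
So the first claim implies the second. The first claim is clear if $r\ge\Delta$. If $r<\Delta$, then $\dist(y,S_a)\ge\Delta-r>0$, and \eqref{eq:test} yields
\[
m(\Delta-r)^p+(c-\kappa)r^p\le c\Delta^p .
\]
Dividing by $\Delta^p$ shows that $r/\Delta\ge\lambda(m)$.
\end{proof}

\begin{theorem}[Linear convergence under growth]\label{th:main}
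Let $\hx$ be a cluster point of a run, and suppose that
\[
\mu:=\mu_p(\hx)>\frac1{p\gamma}.
\]
Then the run converges to the proximal fixed point $\hx$ with rate $\rho(\mu)$. In particular, if $\mu_q(\hx)>0$ for some $q<p$, then for every $\gamma>0$ it converges with rate
\[
\big(1-p\gamma(\sigma-2\kappa)\big)^{1/p}.
\]
\end{theorem}

\begin{proof}
The point $\hx$ is a proximal fixed point by Lemma~\ref{lem:desc}(c). For each $m\in(c,\mu)$, Lemma~\ref{lem:eb} gives \eqref{eq:gap} with $\Lambda=\lambda(m)^{-p}$. By Lemma~\ref{lem:crit}, the run converges with rate $\rho(m)$. Let $m\uparrow\mu$. The last claim follows from \eqref{eq:up}.
\end{proof}

We now return to the hypothesis of \cite{KA}.

\begin{theorem}[Linear convergence to local minimizers of KL functions]\label{th:KL}
Let $\gf$ have the KL property with exponent $\theta\in(0,1)$ at one cluster point $\hx$ of a run. For any $\gamma>0$, the following hold:
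\begin{enumerate}
\item if $p>\frac1{1-\theta}$, then $\hx$ is a local minimizer of $\gf$ and the run converges to $\hx$ with rate $(1-\tau)^{1/p}$;
\item if $p=\frac1{1-\theta}$, then the run converges to $\hx$ with some rate $\rho<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine Lemma~\ref{lem:desc}(c) with Theorems~\ref{th:KLgrowth} and~\ref{th:main}.

(b) We verify \eqref{eq:gap}. Let $(x,y)$ be admissible and $r:=\|x-y\|$. Let $z$ minimize $\gf+2c\|x-\cdot\|^p$; it exists by Fact~\ref{fact:env}, applied with $\gamma/2$. Then
\[
\env(x)+c\|x-z\|^p\le\gf(z)+2c\|x-z\|^p\le\gf(y)+2cr^p\le\env(x)+(c+\kappa)r^p ,
\]
so $\|x-z\|^p\le2r^p$. Also, $\gf(z)\le\gf(\hx)+2c\|x-\hx\|^p$. Thus, for $x$ and $y$ close to $\hx$, we have $z\in\mb(\hx;s)$ and $\gf(z)<\gf(\hx)+\eta$. Fact~\ref{fact:fermat} gives $\dist(0,\partial\gf(z))\le2pc\|x-z\|^{p-1}$. Since $(p-1)/\theta=p$, inequality \eqref{eq:KL} implies
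\[
\gf(z)-\gf(\hx)\le C\|x-z\|^p,\qquad C:=(2pc/b)^{1/\theta};
\]
this is trivial if $\gf(z)\le\gf(\hx)$. Consequently,
\[
V(x,y)\le\env(x)\le\gf(z)+c\|x-z\|^p\le\gf(\hx)+2(C+c)r^p ,
\]
and Lemma~\ref{lem:crit} applies.
\end{proof}

\begin{corollary}[Arbitrary lsc costs]\label{cor:tilt}
Let $\gf$ satisfy only Assumption~\ref{ass:basic}, and let $p>2$. There is a set of Hausdorff dimension at most $n-1+\frac1{p-1}$, depending only on $\gf$ and $p$, such that the following holds for all $v$ outside it. Every run for $\gf-\langle v,\cdot\rangle$ that has a cluster point converges to a strict local minimizer with rate $(1-\tau)^{1/p}$.
\end{corollary}

\begin{proof}
The function $f_v$ also satisfies Assumption~\ref{ass:basic}. For $v\notin N_p(\gf)$, apply Lemma~\ref{lem:desc}(c) and Theorems~\ref{th:sard} and~\ref{th:main}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Corollary~4.12 of \cite{KA} also covers the exact proximal points nearest to $\bx^k$. Under its hypotheses, these lie within $r_k$ of $\bx^k$, so they inherit the rate.
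\item Take $\sigma=\frac1{1.1p\gamma}$, as in the experiments of \cite{KA}, and errors satisfying its Assumption~4.9. Letting $\kappa\downarrow0$ in Theorem~\ref{th:KL}(a) gives the rate $11^{-1/p}$ for the iterates and $\frac1{11}$ for the values, whatever the cost and the dimension.
\item For exact HiPPA, we may let $\sigma\uparrow c$. Hence it converges R-superlinearly whenever $\mu_p(\hx)=+\infty$. This does not extend to general directions, even for KL functions. If $\gf$ is the indicator of $\{0\}$ and $\kappa=0$, then $x^k=(1-\tau)^{k/p}x^0$ is a run.
\end{enumerate}
\end{remark}

\subsection{Uniform iteration complexity}

The next bound is nonasymptotic and places no restriction on the directions. Its hypothesis on the fixed points holds if $\gf$ has the KL property with exponent $\theta$ at each of them and $p>\frac1{1-\theta}$ (Theorem~\ref{th:KLgrowth}). It also holds for $f_v$ if $p>2$ and $v\notin N_p(\gf)$ (Theorem~\ref{th:sard}).

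\begin{theorem}[Logarithmic complexity]\label{th:compl}
Let $\gf$ have bounded sublevel sets, and let every proximal fixed point be a local minimizer with $\mu_p>c$. Fix $\sigma$, $\kappa$, and a nonempty bounded set $X_0$. There is a constant $C$ with the following property. For every sequence generated by Algorithm~\ref{alg} from $x^0\in X_0$ under Assumption~\ref{ass:run}(a), and every $\epsilon\in(0,\frac12]$, all but at most $C\log\frac1\epsilon$ indices $k$ satisfy
\[
r_k\le\epsilon\quad\text{and}\quad\dist(x^k,\mathcal M)\le\epsilon,
\]
where $\mathcal M$ is the set of local minimizers of $\gf$ in $\dom\gf$.
\end{theorem}

\begin{proof}
Let $\gf^*:=\min\gf$ and $\overline V:=\sup_{X_0}\env$. The set $\mathcal A$ of admissible pairs with $V\le\overline V$ is bounded. It contains all pairs $(x^k,\bx^k)$ by Lemma~\ref{lem:desc}(a). The set $F$ of proximal fixed points with $\gf\le\overline V$ is compact.

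For $a\in F$, choose $m_a\in(c,\mu_p(a))$ and a ball $U_a=\mb(a;s_a)$ as in Lemma~\ref{lem:eb}. Shrink it so that $a$ minimizes $\gf$ over $\mb(a;2s_a)$. For $x\in U_a$, a point of $S_a$ nearest to $x$ lies in $\mb(a;2s_a)$, and hence in $\mathcal M$. Cover $F$ by $U_{a_1},\dots,U_{a_J}$, and set $\lambda_0:=\min_i\lambda(m_{a_i})$. Each admissible pair in $U_{a_i}\times U_{a_i}$, with $r:=\|x-y\|$, then satisfies
\begin{equation}\label{eq:two}
(c-\kappa)r^p\le V(x,y)-\gf(a_i)\le\lambda_0^{-p}c\,r^p,\qquad\dist(x,\mathcal M)\le r/\lambda_0 .
\end{equation}

There is $\overline r>0$ such that every pair in $\mathcal A$ with $r\le\overline r$ lies in some $U_{a_i}\times U_{a_i}$. Otherwise, a sequence of pairs in $\mathcal A$ outside these open sets would tend to some $(a,a)$. Lemma~\ref{lem:desc}(b) would give $a\in F$, a contradiction.

By Lemma~\ref{lem:desc}(a), at most $(\overline V-\gf^*)/(\tau c\,\overline r^{\,p})$ indices have $r_k>\overline r$. Assign every other index $k$ to some $i$ with $x^k,\bx^k\in U_{a_i}$. For such $k$, \eqref{eq:two} and Lemma~\ref{lem:desc}(a) give
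\[
V_{k+1}-\gf(a_i)\le(1-\tau\lambda_0^p)\big(V_k-\gf(a_i)\big).
\]
Since $\{V_k\}$ is nonincreasing, the $(j+1)$th index $k$ assigned to $i$ satisfies
\[
(c-\kappa)r_k^p\le(1-\tau\lambda_0^p)^j(\overline V-\gf^*).
\]
So, for each of the $J$ values of $i$, only $O(\log\frac1\epsilon)$ assigned indices have $r_k>\lambda_0\epsilon$. The remaining ones satisfy both claimed inequalities by \eqref{eq:two}. No constant depends on the sequence.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

\subsection{The rate and the thresholds}

\begin{theorem}[Sharpness of Theorem~\ref{th:main}]\label{th:sharp}
Fix $p>1$, $\gamma>0$, $\sigma\in(0,c)$, and $\kappa\in[0,\sigma/2)$.
\begin{enumerate}
\item For each $\mu\in(c,+\infty]$, there are a cost on $\R^2$ with $\mu_p(0)=\mu$ and a run with $\|x^k\|^{1/k}\to\rho(\mu)$.
\item For each $\mu\in(0,c)$, there are a cost on $\R^2$ and a bounded, divergent sequence of exact HiPPA such that every cluster point is a global minimizer with growth modulus $\mu$.
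\item Let $a$ be a global minimizer. Suppose that there are $C>0$ and $\rho\in(0,1)$ such that, from every $x^0$ near $a$, some sequence of exact HiPPA satisfies $\dist(x^k,S_a)\le C\rho^k\dist(x^0,S_a)$ for all $k$. Then $\mu_p(a)>0$.
\item If the accuracy $\varepsilon_k=\frac\sigma2r_k^p$ is allowed, Algorithm~\ref{alg} can remain at any starting point forever.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a nondecreasing sequence of finite numbers $m_k>c$ with limit $\mu$. Set $\lambda_k:=\lambda(m_k)$, $h_0:=1$, $h_{k+1}:=\rho(m_k)h_k$, and $L:=1/(1-\rho(m_0))$. Define
\[
x^k:=(Lh_k,\ h_k),\qquad\bx^k:=\big(Lh_k,\ (1-\lambda_k)h_k\big),
\]
so that $r_k=\lambda_kh_k$. Let $\gf:=0$ on $\R\times\{0\}$, let $\gf(\bx^k):=m_k(1-\lambda_k)^ph_k^p$, and let $\gf:=+\infty$ elsewhere. This function is nonnegative and lsc, and $\mu_p(0)=\lim_km_k=\mu$.

Equality in \eqref{eq:rate} gives $V_k=ch_k^p$. Since $\rho(m_k)\le\rho(m_0)$, we have $\|\bx^j-x^k\|\ge L|h_j-h_k|\ge h_k$ for $j\ne k$. It follows that $\env(x^k)=ch_k^p$, attained on $\R\times\{0\}$. Thus $\bx^k$ is a prox approximation with accuracy $\varepsilon_k:=\kappa r_k^p$.

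Choose $d^k:=x^{k+1}-x^k$. Then $\|d^k\|\le(L+1)h_k\le(L+1)r_k/\lambda_0$. For $\alpha_k=1$, the test \eqref{eq:ls} reads $V_{k+1}\le V_k-\tau c\,r_k^p$, and it holds with equality. So we have a run. Finally, $\|x^{k+1}\|/\|x^k\|=\rho(m_k)\to\rho(\mu)$.

(b) Let $\Gamma:=\{(\sin\log\log\frac1t,\ t):0<t\le\frac13\}$. Set $\gf(x):=\mu x_2^p$ on the closed set $\Gamma\cup(\R\times\{0\})$, and $\gf:=+\infty$ elsewhere. Each point of $I:=[-1,1]\times\{0\}$ is a global minimizer with growth modulus $\mu$. No point of $\Gamma$ is a proximal fixed point: lowering $t$ by a small $\delta$ decreases $\gf$ by an amount of order $\delta$, at a cost $O(\delta^p)$.

Start exact HiPPA on $\Gamma$, and let $h_k$ be the second coordinate of $x^k$. From $\gf(x^{k+1})+cr_k^p\le\gf(x^k)$, we obtain
\[
\big(1-(\mu/c)^{1/p}\big)h_k\le h_{k+1}\le h_k .
\]
So the iterates stay on the bounded set $\Gamma$, and $h_k\to0$ by Lemma~\ref{lem:desc}(c). Then $\log\log\frac1{h_k}$ tends to infinity with increments that tend to zero. The set of cluster points is therefore $I$.

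(c) Fix $K\ge1$ with $C\rho^K\le\frac12$. Each step satisfies $cr_k^p\le\gf(x^0)-\gf(a)$. Hence
\[
\tfrac12\dist(x^0,S_a)\le\|x^0-x^K\|\le K\big((\gf(x^0)-\gf(a))/c\big)^{1/p},
\]
which gives $\mu_p(a)\ge c/(2K)^p$.

(d) Take $d^k=0$ and return the same exact proximal point at every iteration. Then \eqref{eq:ls} holds with equality for $\alpha_k=1$.
\end{proof}

\begin{example}[The borderline $\mu=c$]\label{ex:border}
Let $p=2$ and $c=1$. Let $Z\subset\R^2$ be the union of the closed unit discs centered at $(0,\pm1)$. Set $\gf:=0$ on $Z$, $\gf(s,0):=(1-\sqrt{1-s^2})^2$ for $|s|\le1$, and $\gf:=+\infty$ elsewhere. Since $\dist((s,0),Z)=\sqrt{1+s^2}-1$, we have $\mu_2(0)=1=c$. By the Cauchy-Schwarz inequality,
\[
\gf(s,0)+(t-s)^2=2+t^2-2\big(ts+\sqrt{1-s^2}\big)\ge\big(\sqrt{1+t^2}-1\big)^2=\dist((t,0),Z)^2 ,
\]
with equality at $s=t/\sqrt{1+t^2}$. Hence $x^k=((k+1)^{-1/2},0)$ is a sequence of exact HiPPA. It converges only sublinearly, so the inequality in Theorem~\ref{th:main} must be strict.
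\end{example}

\begin{remark}[The KL property of the envelope]
Example~\ref{ex:border} also explains why our hypotheses concern $\gf$ and not $\env$. Projecting $(t,0)$ onto the disc on the same side of the axis as $(t,w)$ gives $\dist((t,w),Z)^2\le\dist((t,0),Z)^2+w^2$. Therefore $\env=\dist(\cdot,Z)^2$. Its limiting subgradients at $x$ have norm $2\dist(x,Z)$, so $\env$ has the KL exponent $\frac12=\frac{p-1}p$. The exact iterates meet every accuracy requirement. Thus \cite[Theorem~4.10]{KA}, which assumes this exponent for the envelope only, does not hold as stated.

The cause is the identity $\dist(0,\partial\env(x))=\frac1\gamma\|x-y\|^{p-1}$, asserted for all $y\in\prox(x)$ in \cite[Remark~4.7(a)]{KA}. It is valid where $\prox$ is single-valued, but it fails here. The conclusion of \cite[Corollary~4.12]{KA} is correct, and Theorem~\ref{th:KL}(b) proves it without this identity.
\end{remark}

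\begin{example}[The order $p=\frac1{1-\theta}$ can miss local minimizers]
Let $c=1$ and $\gf(x):=\max\{\sgn(x)|x|^p,-1\}$ on $\R$. This function has the KL exponent $\theta=1-\frac1p$ at $0$. For $x>0\ge y$, we have $\gf(y)+|x-y|^p\ge x^p$. Over $y\ge0$, the minimum is $2^{1-p}x^p$ and is attained only at $y=x/2$. So, from every $x^0>0$, exact HiPPA gives $x^k=2^{-k}x^0$. The limit $0$ is not a local minimizer.
\end{example}

\subsection{The dimension of the exceptional set}

\begin{theorem}[Sharpness of Corollary~\ref{cor:tilt}]\label{th:dim}
For all $n\ge1$ and $p>2$, there are a strictly convex $\gf\in C^2(\R^n)$ and a set $T$ with $\dim_HT\ge n-1+\frac1{p-1}$ that have the following property. For every $v\in T$, every $\gamma>0$, and every starting point outside a hyperplane depending on $v$, exact HiPPA for $f_v$ does not converge R-linearly to a proximal fixed point.
\end{theorem}

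\begin{proof}
Construct a Cantor set $K\subset[0,1]$ as follows. At stage $j\ge1$, remove from each of the $2^{j-1}$ remaining intervals a centered open gap of relative length $(j+1)^{-2}$. Since $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$, the set $K$ has measure $\frac12$. The intervals present before stage $j$ have length in $[2^{-j},2^{1-j}]$, so the gaps of stage $j$ have length $g_j\ge2^{-j}(j+1)^{-2}$.

Let $\omega(t):=t^{p-2}/\log(2+1/t)$ for $t>0$, and $\omega(0):=0$. This function is continuous and increasing. Choose $\psi\in C^2(\R)$ with $\psi''=\omega(\dist(\cdot,K))$. It is strictly convex because $K$ is nowhere dense. Define
\[
\gf(x):=\psi(x_1)+\tfrac12\sum_{i\ge2}x_i^2,\qquad T:=\psi'(K)\times\R^{n-1}.
\]

Let $s<s'$ be points of $K$ that are first separated at stage $j$. Then $s'-s\le2^{1-j}$. Integrating $\psi''$ over the middle half of the separating gap gives, for each $\nu>0$,
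\[
\psi'(s')-\psi'(s)\ge\frac{g_j}2\,\omega\Big(\frac{g_j}4\Big)\ge C_\nu(s'-s)^{p-1+\nu},
\]
with $C_\nu>0$ independent of $j$. So the inverse of $\psi'$ maps $\psi'(K)$ onto $K$ and is H\"older there with exponent $1/(p-1+\nu)$. Since $\dim_HK=1$, letting $\nu\downarrow0$ yields $\dim_H\psi'(K)\ge\frac1{p-1}$. This proves the bound on $\dim_HT$.

Let $v\in T$, say $v_1=\psi'(s)$ with $s\in K$. The only proximal fixed point of $f_v$ is its minimizer $(s,v_2,\dots,v_n)$. Set $\xi_k:=x_1^k-s$. The first optimality condition of the proximal step is
\[
r_k^{p-2}(\xi_k-\xi_{k+1})=\gamma\big(\psi'(s+\xi_{k+1})-\psi'(s)\big).
\]
Since $r_k\ge|\xi_k-\xi_{k+1}|$ and $s\in K$, it implies
\[
|\xi_k-\xi_{k+1}|^{p-1}\le\gamma\,|\xi_{k+1}|\,\omega(|\xi_{k+1}|).
\]
If $\xi_0\ne0$, then no $\xi_k$ vanishes. If in addition $\xi_k\to0$, then $\xi_k/\xi_{k+1}\to1$, because $\omega(t)=o(t^{p-2})$. Hence $|\xi_k|^{1/k}\to1$, which rules out R-linear convergence.
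\end{proof}

\section{Conclusions}\label{sec:concl}

Boosted HiPPA converges linearly as soon as the growth modulus at one cluster point exceeds $\frac1{p\gamma}$. This threshold is optimal, and \eqref{eq:rate} is the exact worst-case rate. For KL functions, any order above $\frac1{1-\theta}$ makes the rate independent of the cost and forces the limit to be a local minimizer. For arbitrary lsc costs, any order above two does the same for all linear perturbations outside a set whose worst-case dimension is exactly $n-1+\frac1{p-1}$.

These results use the lower-level oracle of \cite{KA}, which controls the gap to the global minimum of a possibly nonconvex subproblem. We have not bounded the cost of this oracle. Finding classes of costs for which it can be implemented efficiently when $p>2$ remains open.

\end{document}
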